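# On the Uniqueness of the Disc Decomposition: Ratings Without Spurious Minima Are Bilinear

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Elo score of a player is fitted to results against rated opponents, every local minimum of the loss is global. We study which other rating systems have this property, allowing any analytic dependence of the winning probability on any number of parameters. From three effective parameters on, the answer is rigid. Locally, and up to a change of coordinates and a log-concave link, the system is a sum of disc games or a multidimensional Elo. With two parameters, the system consists of a strength and a multiplicative consistency, and it is the disc game if its losses are convex. Consequently, every transitive rating system with three or more effective parameters has spurious local minima.

## 1 INTRODUCTION

The Elo score (Elo, 1978) describes a player by one number and predicts log-odds by subtraction. Bertrand, Czarnecki and Gidel (2023) argued that this is too restrictive, even for games without cycles. They proposed to write the log-odds as a sum of disc games, fitted by alternating minimization. A transitive disc game gives each player two numbers, which they call strength and consistency.

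Their argument invites further steps. Two numbers cannot describe every transitive game either, so one may want a third or a fourth. One may also replace the bilinear formula by a richer function, such as a neural network.

Any such system has to perform one basic task, which is to rate a player from results against opponents who are already rated. For the Elo score and for disc games, this task has no spurious local minima, whatever the opponents and the results. We ask:

> *which rating systems can fit a player without spurious local minima?*

The contributions are as follows.

- We classify these systems locally in every dimension $d\ge3$ (Theorem 1). For even $d$ they are the sums of disc games. For odd $d$ they are the $m$-Elo of Balduzzi et al. (2018). We assume no linear structure, convexity or symmetry group.
- In dimension two, we show that strength and consistency are forced (Theorem 1). Convexity singles out the disc game, and the conclusion fails without it (Proposition 2).
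- We deduce that transitive systems stop at two parameters. A third one brings either cycles or spurious minima (Corollary 1).

Section 2 gives the definitions and Section 3 the results. The proofs are in the appendix.

**Notation.** We write $\sigma$ for the sigmoid and $\mathrm{bce}(p,\hat p)=-p\log\hat p-(1-p)\log(1-\hat p)$. Analytic means real-analytic. Primed coordinates belong to the opponent.

**Related Work.** The closest works introduce or use the models that we characterize. Balduzzi et al. (2018, 2019) introduced the $m$-Elo and disc games, and Bertrand et al. (2023) turned disc games into a rating system. Strang et al. (2022) and Lee and Chen (2025) also use low-rank skew-symmetric representations. Vadori and Savani (2023) combine discs with learned links to preserve the signs of a game. These works start from the bilinear form.

The same form has been derived from other premises. Fishburn (1982) obtains skew-symmetric bilinear preferences from axioms on lotteries, where the mixture operation is given. In the work of Kulakov's school, symplectic forms arise from a postulated relation among pairwise values, or equivalently from a large symmetry group (Mikhailichenko, 1983; Kyrov, 2010).

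In optimization, the concavity of likelihoods with a linear index and a log-concave link is classical (Pratt, 1981). This is the easy direction of our classification. Auer et al. (1996) and Christof (2021) exhibit bad local minima for nonlinear predictors under the squared loss. We know of no earlier result that recovers the form of a rating system from the absence of such minima. Our geometric step follows the tradition of linearizing webs (Blaschke and Bol, 1938).

## 2 BACKGROUND

### 2.1 Rating Systems

**Definition 2.1** (Rating System). A *rating system* is a connected analytic manifold $X$ with an analytic function $f:X\times X\to\mathbb R$ such that $f(x,y)=-f(y,x)$. A player rated $x$ beats a player rated $y$ with probability $\sigma(f(x,y))$. The *dimension* of the system is
$$d=\max_{x\in X}\ \dim\operatorname{span}\{d_xf(x,y):y\in X\}.$$
The system is *transitive* if $f(x,y)>0$ and $f(y,z)>0$ imply $f(x,z)>0$.

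Thus $d$ counts the parameters that affect predictions. It may be smaller than $\dim X$.

**Example 1** (Sum of Disc Games). For ratings $(u_l,v_l)_{l\le k}\in\mathbb R^{2k}$, let
$$F_{2k}=\sum_{l=1}^k(u_lv_l'-v_lu_l').$$
On the half-plane $v_1>0$, the coordinates $u=u_1/v_1$ and $v=v_1$ give $F_2=vv'(u-u')$. Here $u$ is the strength and $v$ the consistency.

**Example 2** (Elo and $m$-Elo). For ratings $(r,(u_l,v_l)_{l\le k})\in\mathbb R^{2k+1}$, let
$$F_{2k+1}=r-r'+\sum_{l=1}^k(u_lv_l'-v_lu_l').$$
The case $k=0$ is the Elo score.

### 2.2 Fitting One Player

A player meets finitely many opponents $y_j\in X$, with weights $n_j>0$ and winning frequencies $p_j\in(0,1)$. The associated *loss* is
$$L(x)=\sum_j n_j\,\mathrm{bce}\big(p_j,\sigma(f(x,y_j))\big).$$

**Definition 2.2** (Benign System). A rating system is *benign* if every local minimizer of every loss is a global minimizer.

This property does not depend on the coordinates on $X$. It allows saddle points, and it does not require minimizers to exist or to be unique.

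**Proposition 1** (The Known Systems Are Benign). *Let $X\subset\mathbb R^d$ be open and convex, and let $f=\varphi\circ F_d$, where $\varphi$ is odd and analytic and $\sigma\circ\varphi$ is log-concave. Then every loss is convex, so the system is benign.*

## 3 MAIN RESULTS

### 3.1 Classification

Our main result is a converse to Proposition 1.

**Theorem 1** (Classification of Benign Systems). *Let $(X,f)$ be a benign rating system of dimension $d\ge2$. Every point of a dense open subset of $X$ has a neighborhood $U$ on which*
$$f(x,y)=\varphi\big(F(\rho(x),\rho(y))\big),\qquad x,y\in U.$$
*Here $\rho:U\to\mathbb R^d$ is an analytic submersion, $\varphi$ is an odd increasing homeomorphism between neighborhoods of $0$, and the following hold.*

1. *If $d\ge3$, then $F=F_d$, the link $\varphi$ is analytic with $\varphi'>0$, and $\sigma\circ\varphi$ is log-concave.*
2. *If $d=2$, then $F=vv'\,m(u,u')$, where $v,v'>0$ and $m$ is a continuous skew-symmetric function with the sign of $u-u'$.*

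For $d\geq3$, Theorem 1 and Proposition 1 together give an exact local characterization. The proof uses only losses with at most $d+1$ opponents. Apart from log-concavity, it also applies to the squared error in probability space or in logit space.

The proof has three steps.

- Suppose that $d$ opponents fail to measure one direction at some rating. Then, generically, they fail to measure a direction at every rating, since otherwise we can construct a spurious minimum (Appendix A).
- Each rating lies on a curve of *twins*, which measure the same thing when used as opponents (Appendix B).
- For $d\ge3$, projective geometry provides coordinates in which each opponent measures a linear function. The twins then determine the link (Appendix C).

### 3.2 Transitive Systems

**Corollary 1** (Transitive Ratings Stop at Two Parameters). *A benign transitive rating system has dimension at most two. More precisely, let $(X,f)$ be transitive of dimension $d\ge3$, and let $V\subset X$ be nonempty and open. There is a finite record of wins and losses against at most $d+1$ opponents in $V$ whose loss has a non-global local minimizer in $V$.*

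The transitive disc game therefore has the largest possible dimension. Theorem 1 also restricts the way in which its second parameter can act.

**Example 3** (Strength and Variance). In Thurstone's model with individual variances, $(\mu,s)$ beats $(\mu',s')$ with a probability that is an increasing function of $(\mu-\mu')/\sqrt{s+s'}$. In case 2 of Theorem 1, two tied opponents $y$ give functions $f(\cdot,y)$ with the same level curves. Here, opponents with the same $\mu'$ are tied, but the level curve through $(\mu,s)$ has slope $2(s+s')/(\mu-\mu')$, which depends on $s'$. So this model is not benign on any open set.

### 3.3 Two Parameters

**Proposition 2** (The Disc Game Among Two-Parameter Systems).

1. *Suppose that $X\subset\mathbb R^2$ is open and convex, $d=2$, and every loss is convex. Then the conclusion in case 1 of Theorem 1 holds with $F=F_2$.*
2. *For all sufficiently small $\delta>0$, the system*
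$$f=vv'\big((u-u')+\delta(u-u')^5\big),\qquad |u|<\tfrac14,\quad 1<v<2,$$
*is benign. On no open set is it a disc game up to a link and an analytic change of coordinates.*

Hence the threshold $d\ge3$ in Theorem 1 is sharp. This resembles the situation in projective geometry, where Desargues' theorem is automatic in dimension three and can fail in a plane.

## 4 CONCLUSION

Sums of disc games and the $m$-Elo were proposed as convenient extensions of the Elo score. From dimension three on, they are locally the only analytic systems in which a player can always be fitted without spurious minima. For transitive systems, the same requirement leaves room for a strength and a consistency, and for no further parameter.

**Limitation.** The normal forms are local and assume analyticity. In dimension two, we do not determine all admissible kernels $m$. Being benign is a worst-case property, and we do not estimate how often spurious minima occur on real data. Nor does it imply that the joint fit of all players has no spurious minima.

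---

Appendix A constructs spurious minima, Appendix B studies twins, and Appendix C proves the results of Sections 2 and 3. Throughout, $d\ge2$.

## A TRAPS IN THE LOSS

### A.1 Setting

Write $a(x,y)=d_xf(x,y)$. The points $x$ at which these covectors span a space of dimension $d$ form a dense open set. Near such a point, choose $z_1,\dots,z_d$ so that $\rho=(f(\cdot,z_j))_j$ is a submersion, with connected fibers, from a neighborhood $U$ onto a connected open set $N\subset\mathbb R^d$.

Every $f(\cdot,y)$ is constant on these fibers. By skew-symmetry, $f|_{U\times U}$ descends to $N\times N$, and we keep the names $f$ and $a$. Analyticity in $y$ gives:

**(S)** For every $x\in N$ and every nonempty open $V\subset N$, the covectors $a(x,y)$ with $y\in V$ span $T_x^*N$.

A *trap* for a continuous function $E$ on a manifold is a compact set $B$ and a point $b$ such that
$$E(b)<\min_BE<\min_{\partial B}E.$$
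A trap yields a non-global local minimizer in $B$. It persists under perturbations of $E$ that are uniformly small on $B\cup\{b\}$. Local minimizers on $N$ lift to local minimizers on $X$, so a benign system satisfies:

**(H)** No loss with at most $d+1$ opponents in $N$ has a trap in $N$.

The proof of Theorem 1 uses only (S) and (H). Both persist when we *shrink* $N$ to a nonempty connected open subset. Since $U$ can be chosen inside any nonempty open subset of $X$, it suffices to obtain the normal form after shrinking.

Up to an additive constant, the losses are the positive combinations of the functions $h_c(f(\cdot,y))$, where
$$h_c(s)=\frac{2}{\sigma'(c)}\Big(\mathrm{bce}(\sigma(c),\sigma(s))-\mathrm{bce}(\sigma(c),\sigma(c))\Big).$$
The derivative $h_c'(s)$ has the sign of $s-c$, and $h_c(s)=(s-c)^2+O(|s-c|^3)$ locally uniformly in $c$.

By (S), every point of $N$ has a box-shaped chart with coordinates $u_j=f(\cdot,z_j)$, where $z_1,\dots,z_d\in N$. We call it a *result chart*. A *slice* is obtained by fixing some of these coordinates.

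### A.2 Constructing Traps

**Lemma 1** (Freezing). *If a loss $L$ has a trap on the slice $\{u_j=c_j,\ j\in I\}$, then $L_M=L+M\sum_{j\in I}h_{c_j}(u_j)$ has a trap in $N$ for large $M$.*

*Proof.* Let $(B,b)$ be the trap, and let $Q$ be a small closed cube around $(c_j)_{j\in I}$. As $M\to\infty$, the minima of $L_M$ on $B\times Q$, $\partial B\times Q$ and $B\times\partial Q$ tend to $\min_BL$, $\min_{\partial B}L$ and $+\infty$, respectively. Moreover $L_M(b)=L(b)$. ∎

**Lemma 2** (Critical Directions). *In a result chart write $u=(u_1,\dots,u_{d-1})$ and $t=u_d$. Let $g=f(\cdot,w)$ with $w\in N$. If $g_t(u^0,t_0)=0$, then $g$ and all the derivatives $g_{u_j}$ are constant on the line $u=u^0$.*

*Proof.* All losses below use only the opponents $z_1,\dots,z_d,w$. By Lemma 1 and (H), they have no trap on a slice.

*Step 1: $\gamma(t)=g(u^0,t)$ is constant.* Otherwise $\gamma-\gamma(t_0)$ vanishes at $t_0$ to a finite order, which is at least two.

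Suppose the order is even. There are $t_1<t_0<t_2$ with $\gamma(t_1)=\gamma(t_2)=c$. Take a closed interval $B$ around $t_1$ containing no other solution of $\gamma=c$. For small $\varepsilon>0$, the loss $h_c(\gamma(t))+\varepsilon h_{t_2}(t)$ has the trap $(B,t_2)$.

Suppose the order is odd. Choose $c$ and $\tau>0$ so that $E_0=h_c\circ\gamma$ has positive derivative for $0<|t-t_0|\le\tau$. Take $c'>t_0+\tau$ and $E=E_0+\varepsilon h_{c'}(t)$. For small $\varepsilon>0$ we have
$$E'(t_0)<0<E'(t_0+\tau),\qquad E(t_0-\tau)<E_0(t_0)\le\min_{[t_0,t_0+\tau]}E.$$
So $([t_0,t_0+\tau],\,t_0-\tau)$ is a trap.

Both cases are impossible, so $\gamma$ is a constant $g_0$.

*Step 2: $\kappa(t)=g_{u_j}(u^0,t)$ is constant.* Suppose not, and restrict to an interval on which $\kappa'\ne0$. Fix all coordinates except $u_j$ and $t$, and put $u_j=u_j^0+\varepsilon s$. Then $g=g_0+\varepsilon s\kappa(t)+O(\varepsilon^2)$.

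Let $W(t)=h_{t_0}(t)$. For $\lambda>0$ and $\alpha,\beta\in\mathbb R$, consider the loss
$$\varepsilon^{-2}h_{u_j^0+\varepsilon\alpha}(u_j)+\lambda\varepsilon^{-2}h_{g_0+\varepsilon\beta}(g)+W(t).$$
As $\varepsilon\to0$, it converges uniformly on compact sets of $(s,t)$ to
$$E(s,t)=(s-\alpha)^2+\lambda(s\kappa(t)-\beta)^2+W(t).$$
It therefore suffices to find a trap for $E$.

Use the coordinate $\theta=\arctan(\sqrt\lambda\,\kappa(t))$ in place of $t$. Minimizing the quadratic in $s$ gives
$$e(\theta)=\min_sE=(\alpha\sin\theta-\sqrt\lambda\,\beta\cos\theta)^2+W.$$
As $(\alpha,\beta)$ varies, the first term ranges, up to a constant, over all linear combinations of $\cos2\theta$ and $\sin2\theta$.

If $W$ lies in the span of $1,\cos2\theta,\sin2\theta$, then $(1+\lambda\kappa^2)W$ is a polynomial of degree at most two in $\kappa$. This cannot hold for two values of $\lambda$, since the factors $1+\lambda\kappa^2$ are coprime and $W$ is not constant. So we can choose $\lambda$ and $\theta_0$ with $W_{\theta\theta\theta}+4W_\theta\ne0$ at $\theta_0$.

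Choose $\alpha,\beta$ so that $e'(\theta_0)=e''(\theta_0)=0$. Then
$$e'''(\theta_0)=(W_{\theta\theta\theta}+4W_\theta)(\theta_0)\ne0,$$
so $e(\theta_1)<e(\theta_0)$ for some $\theta_1$.

Now change $\alpha,\beta$ so as to add to $e$, up to a constant, a small positive multiple of $1-\cos2(\theta-\theta_0)$. This makes $\theta_0$ a nondegenerate local minimizer and preserves $e(\theta_1)<e(\theta_0)$. Thus $e$ has a trap, on some interval $B$. Since $E$ is a quadratic in $s$ with leading coefficient at least $1$, it has a trap on $[-R,R]\times B$ for large $R$. ∎

For a list $S=(z_1,\dots,z_{d-1})$ of opponents, put
$$D_S(x,w)=\det\big(a(x,z_1),\dots,a(x,z_{d-1}),a(x,w)\big).$$

**Lemma 3** (Degeneracy Does Not Depend on the Player).

1. *If $a(x,w)=0$ for some $x$, then $f(\cdot,w)\equiv0$.*
2. *Suppose $D_S(x_0,w_0)=0$ and $d_wD_S(x_0,w_0)\ne0$. Then, for $w$ near $w_0$, the equality $D_S(x_0,w)=0$ implies $D_S(x,w)=0$ for all $x\in N$.*

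*Proof.* (1) In a result chart, Lemma 2 shows that the zero set of $a(\cdot,w)$ contains all coordinate lines through each of its points. This set is therefore open as well as closed. So $f(\cdot,w)$ is constant, and it equals $f(w,w)=0$.

(2) Since $d_wD_S\neq0$, the covectors $a(x_0,z_j)$ are independent. Complete $S$ to a result chart at $x_0$. There $D_S$ is a nonvanishing multiple of $g_t$, where $g=f(\cdot,w)$. By Lemma 2, $d_xD_S=0$ at every zero of $D_S$ near $(x_0,w_0)$.

The zero set is thus a smooth hypersurface tangent to all $x$-directions. Locally it is the product of a neighborhood of $x_0$ with a hypersurface in $w$. Analytic continuation in $x$ gives the claim. ∎

## B TWIN RATINGS

By Lemma 3(1), we can shrink $N$ so that $a$ never vanishes. For each $x$, define
$$\pi_x:N\to\mathbb P(T_x^*N),\qquad \pi_x(y)=[a(x,y)].$$
This is the direction that the opponent $y$ measures at $x$. By (S), $\pi_x$ is not constant on any open set. For a vector field $Z$, we write $Z_x$ and $Z_y$ for its action on the first and second arguments of $f$.

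**Lemma 4** (Twins). *After shrinking $N$, there are a nowhere vanishing analytic vector field $Z$ and an analytic function $q\not\equiv0$, either even or odd, such that:*

1. *$d\pi_x(y)Z(y)=0$, and $\ker d\pi_x(y)=\mathbb RZ(y)$ whenever $d\pi_x(y)\ne0$;*
2. *$Z_xf=q(f)$ and $Z_yf=-q(-f)$.*

We call the integral curves of $Z$ *twin curves*.

*Proof. Step 1: the kernel does not depend on $x$.* Let $K(y)=\bigcap_x\ker d\pi_x(y)$, and write $\partial_\zeta a$ for the derivative of $a$ in its second argument. Suppose $d\pi_x(y)\zeta_0\ne0$. By (S), the covectors
$$a(x,y),\ a(x,z_2),\ \dots,\ a(x,z_{d-1}),\ \partial_{\zeta_0}a(x,y)$$
form a basis for a nonempty open set of lists $(z_2,\dots,z_{d-1})$.

Apply Lemma 3(2) with $S=(y,z_2,\dots,z_{d-1})$ and $w_0=y$. Any $\zeta\in\ker d\pi_x(y)$ is tangent to $\{D_S(x,\cdot)=0\}$. Hence, for every $\tilde x\in N$,
$$\det\big(a(\tilde x,y),a(\tilde x,z_2),\dots,a(\tilde x,z_{d-1}),\partial_\zeta a(\tilde x,y)\big)=0.$$
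By analyticity this holds for all $z_j$. By (S), $\partial_\zeta a(\tilde x,y)$ is parallel to $a(\tilde x,y)$. So $\ker d\pi_x(y)=K(y)$.

The target of $\pi_x$ has dimension $d-1$. After shrinking, $K$ is therefore an analytic distribution of constant rank at least one.

*Step 2: $K$ has rank one.* Let $Z$ be a nowhere vanishing section of $K$. By the definition of $K$ and skew-symmetry, $d_y(Z_xf)$ is parallel to $d_yf\ne0$. After shrinking, we can write
$$Z_xf=q_Z(f,x),\qquad Z_yf=-q_Z(-f,y),$$
with $q_Z(c,x)$ analytic. By (S), $q_Z(\cdot,x)\not\equiv0$ for each $x$.

Let $A_Z=\partial_cq_Z/q_Z$. For two such sections $Z$ and $\tilde Z$, the identity $\tilde Z_yZ_xf=Z_x\tilde Z_yf$ reads
$$A_Z(f(x,y),x)=-A_{\tilde Z}(-f(x,y),y)\tag{1}$$
on a dense open set. The right side does not involve $Z$, so $A_Z$ does not depend on $Z$. Call it $A$.

For fixed $x$, all the functions $q_Z(\cdot,x)$ are then proportional. If $\dim K(x)\ge2$, some nonzero vector at $x$ would annihilate $f(\cdot,y)$ for every $y$, contradicting (S). This proves assertion 1.

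*Step 3: $A$ does not depend on $x$.* Take $(x,y)$ such that both sides of (1) are defined and $d\pi_x(y)\ne0$. Put $c=f(x,y)$. Differentiating (1) in $x$ shows that the partial differential $d_xA(c,x)$ vanishes on $\ker a(x,y)$.

Now vary $y$ in the hypersurface $f(x,\cdot)=c$. This hypersurface is transverse to $Z$, because $q_Z(-c,y)\ne0$. So $\pi_x$ is not constant on it, and $d_xA(c,x)$ vanishes on two distinct hyperplanes. Thus $d_xA=0$.

It follows that $q_Z(c,x)=\mu(x)q(c)$, with $\mu$ analytic and nowhere zero. Replacing $Z$ by $Z/\mu$ gives assertion 2. Finally, (1) becomes $A(c)=-A(-c)$. So $q(-c)/q(c)$ is constant, and this constant is $\pm1$. ∎

## C PROOFS OF THEOREMS AND PROPOSITIONS

### C.1 Linear Coordinates and the Link

Call a chart *straight* if, in its coordinates, $a(x,y)$ is parallel to a nonzero vector $\ell(y)$ that does not depend on $x$.

We use the local fundamental theorem of projective geometry (see Shiffman, 1995). It states that a continuous injective map from a connected open subset of $\mathbb{RP}^n$ to $\mathbb{RP}^n$, with $n\ge2$, that sends collinear points to collinear points is the restriction of a projective transformation.

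**Lemma 5** (Straightening). *If $d\ge3$, then after shrinking, $N$ has a straight chart.*

*Proof.* Choose $(x_0,y_0)$ with $d\pi_{x_0}(y_0)\ne0$. By Lemma 4, for $x$ near $x_0$ the maps $\pi_x$ are submersions near $y_0$ with the same fibers. So $\pi_x=\Phi_x\circ\pi_{x_0}$, where $\Phi_x$ is a diffeomorphism between open subsets of projective spaces of dimension $d-1$.

Since $\pi_{x_0}$ is a submersion, Lemma 3(2) applies to any $d$ opponents near $y_0$ whose directions at $x_0$ lie in the hyperplane spanned by the first $d-1$. Hence $\Phi_x$ sends hyperplanes into hyperplanes. Intersecting transverse hyperplanes, it sends lines into lines. It is therefore projective. It depends analytically on $x$, because it is determined by the images of $d+1$ points.

Put $\ell(y)=a(x_0,y)\in\mathbb R^d$. We have obtained an analytic coframe $\alpha^1,\dots,\alpha^d$ near $x_0$ such that $a(x,y)$ is parallel to $\sum_j\ell_j(y)\alpha^j$. This holds for $y$ near $y_0$, and then for all $y\in N$ by analyticity.

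The form $\sum_j\ell_j(y)\alpha^j$ is a multiple of the exact form $d_xf$, and the directions of $\ell(y)$ fill an open set. Hence
$$\Big(\sum_j\ell_j\alpha^j\Big)\wedge\Big(\sum_j\ell_j\,d\alpha^j\Big)=0\qquad\text{for all }\ell\in\mathbb R^d.$$
The coefficient of $\ell_j^2$ gives $d\alpha^j=\beta_j\wedge\alpha^j$ for some one-form $\beta_j$. The coefficient of $\ell_j\ell_k$ gives $(\beta_j-\beta_k)\wedge\alpha^j\wedge\alpha^k=0$. So the coefficient $b_i$ of $\alpha^i$ in $\beta_j$ is the same for all $j\ne i$.

With $\beta=\sum_ib_i\alpha^i$, we get $d\alpha^j=\beta\wedge\alpha^j$ for every $j$. Differentiating gives $d\beta\wedge\alpha^j=0$ for every $j$. As $d\ge3$, this forces $d\beta=0$. Write $\beta=d\chi$ locally. The forms $e^{-\chi}\alpha^j$ are closed, and their primitives form a straight chart. ∎

**Lemma 6** (Normal Form). *Let $d\ge2$, and suppose that $N$ has a straight chart. After shrinking and an affine change of coordinates, $f=\varphi\circ F_d$, where $\varphi$ is odd and analytic with $\varphi'>0$.*

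*Proof.* Locally $f(x,y)=\varphi_y(\ell\cdot x)$, where $\ell=\ell(y)$ and $\varphi_y'\ne0$. Lemma 4 gives
$$q\big(\varphi_y(\ell\cdot x)\big)=\varphi_y'(\ell\cdot x)\;\ell\cdot Z(x).\tag{2}$$
So $\ell\cdot Z(x)$ is a function of $\ell\cdot x$, and $\ell$ is an eigenvector of $DZ(x)^\top$. By Lemma 4(1), the directions of $\ell(y)$ fill an open set. Hence $DZ(x)=\lambda(x)I$. Equality of mixed partial derivatives makes $\lambda$ constant, so $Z(x)=e+\lambda x$ for a fixed vector $e$.

We now find an odd analytic $\psi$, with $\psi'(0)\ne0$, such that $\psi(f)$ is affine in $x$.

*Case $q(0)\ne0$.* Then $q$ is even, and $\psi(c)=\int_0^c ds/q(s)$ is odd. By (2),
$$d_x\psi(f)=\frac{\ell\cdot dx}{\ell\cdot(e+\lambda x)}.$$
If $\lambda=0$, then $\psi(f)$ is affine in $x$.

If $\lambda\ne0$, then $H(x,y)=\exp(\lambda\psi(f(x,y)))$ is affine in $x$, with gradient parallel to $\ell(y)$. Since $H$ is affine in its first argument, the functions $H(y,\cdot)$ span a space of dimension at most $d+1$. But $H(y,\cdot)=1/H(\cdot,y)$ by skew-symmetry, and reciprocals of pairwise nonproportional affine functions are linearly independent. As $\ell(y)$ takes infinitely many directions, this is a contradiction.

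*Case $q(0)=0$.* Setting $x=y$ in (2) gives $\ell(y)\cdot Z(y)=0$. By (S), $Z$ cannot be constant, so $\lambda\ne0$. Rescale $Z$ and $q$, and translate the coordinates, so that $Z(x)=x$. Then $\varphi_y(0)=0$, and (2) reads
$$q(\varphi_y(s))=s\varphi_y'(s).$$
Thus $q'(0)=1$, so $q$ is odd.

Fix $y_0$ and let $\psi=\varphi_{y_0}^{-1}$. It solves $q\psi'=\psi$, and an analytic solution of this equation is determined by $\psi'(0)$. Since $-\psi(-c)$ is also a solution, $\psi$ is odd. For each $y$, the function $\chi=\psi\circ\varphi_y$ satisfies $s\chi'=\chi$ and is therefore linear. So $\psi(f)$ is linear in $x$.

In both cases we may take $\psi'>0$. The function $\psi(f)$ is skew-symmetric and affine in each variable, so
$$\psi(f(x,y))=x^\top\Omega y+b\cdot(x-y),\qquad\Omega^\top=-\Omega.\tag{3}$$
By (S), the vectors $\Omega y+b$ span $\mathbb R^d$.

If $\Omega$ is invertible, then $d$ is even. A translation removes $b$, and a symplectic basis gives $F_d$. Otherwise $\ker\Omega$ is a line on which $b$ does not vanish, and $d$ is odd. Then $r=b\cdot x$, together with symplectic coordinates on $\mathbb R^d/\ker\Omega$, gives $F_d$. Take $\varphi=\psi^{-1}$. ∎

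**Lemma 7** (Log-Concavity). *In Lemma 6, $\Phi=\sigma\circ\varphi$ is log-concave on $F_d(N\times N)$.*

*Proof.* Suppose $(-\log\Phi)''(s_0)<0$ with $s_0=F_d(x,y)$. Choose $z_1,\dots,z_{d-1}$ which, together with $y$, give a result chart at $x$. Fixing the results against the $z_j$ gives a line $x+t\xi$. Scale $\xi$ so that $F_d(x+t\xi,y)=s_0+t$.

By (S), there are opponents $w\to z_1$ such that $F_d(x+t\xi,w)$ has a nonzero slope $\varepsilon\to0$ in $t$. Give $w$ a weight proportional to $\varepsilon^{-2}$ and the target $c=\varphi(F_d(x,w)+\varepsilon\mu)$. In the limit, its loss on the line is $\lambda(t-\mu)^2$, where $\lambda>0$ and $\mu\in\mathbb R$ are arbitrary. By Lemma 1 and (H), the function
$$E(t)=b_p(s_0+t)+\lambda(t-\mu)^2,\qquad b_p=\mathrm{bce}(p,\Phi),$$
has no trap near $0$.

The function $b_p$ is a polynomial for at most one $p$. Otherwise $\Phi$ and $1-\Phi$ would both be exponentials of nonconstant polynomials, and such functions cannot sum to $1$. So there are $p$ near $1$ and $t_0$ near $0$ with $b_p''(s_0+t_0)<0$ and $b_p'''(s_0+t_0)\ne0$.

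Choose $\lambda$ and $\mu$ so that $E'(t_0)=E''(t_0)=0$. Some nearby $t_1$ then has $E(t_1)<E(t_0)$. Increasing $\lambda$ slightly, while keeping $E'(t_0)=0$, creates a trap. This is a contradiction. ∎

### C.2 Proof of Theorem 1

For $d\ge3$, combine Lemmas 5, 6 and 7.

Let $d=2$. Choose coordinates $(u,t)$ on a small box such that $Z=\partial_t$. We first show that $q$ is odd.

The angle $\theta(x,u')$ of the covector $a(x,y)$ stays in a short arc. By Lemma 4, it depends on $y=(u',t')$ only through $u'$. Fix $x_1$, and choose a smaller box $V$ on which $\theta(x_1,\cdot)$ is injective.

For every $x\in V$, the function $\theta(x,\cdot)$ is monotone on $V$. Otherwise it would take the same value at two points, with nonzero derivative at the second. Lemma 3(2) would then give the same coincidence at $x_1$. These functions are nonconstant and depend continuously on $x$, so they all have the same direction of monotonicity. Thus
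$$J(x,y)=f_uf_{tu'}-f_tf_{uu'}=|a|^2\,\partial_{u'}\theta$$
does not change sign on $V\times V$, and it is not identically zero.

Since $f_t=q(f)$, we have $J=q'(f)f_uf_{u'}-q(f)f_{uu'}$. If $q$ were even, skew-symmetry of $f$ would give $J(y,x)=-J(x,y)$, which is impossible. So $q$ is odd.

Replace $Z$ by $-Z$ if necessary, so that $q>0$ on some interval $(0,c_0]$. For $0<c\le c_0$, put
$$\psi(c)=\exp\int_{c_0}^c\frac{ds}{q(s)}.$$
Since $q(0)=0$, we have $\psi(0+)=0$. So $\psi$ extends to an odd increasing homeomorphism near $0$.

By Lemma 4, the flow of $Z$ in either argument preserves the set $\{f=0\}$. Off this set, $\partial_t\psi(f)=\partial_{t'}\psi(f)=\psi(f)$. After shrinking, it follows that
$$\psi(f)=e^te^{t'}m(u,u'),$$
with $m$ continuous and skew-symmetric.

On the diagonal, $f_t=q(0)=0$ and $a\neq0$, so $f_u\ne0$. After shrinking and orienting $u$, the function $m$ has the sign of $u-u'$. Take $v=e^t$ and $\varphi=\psi^{-1}$. ∎

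### C.3 Proof of Corollary 1

Carry out the reduction of Appendix A.1 inside $V$. If (H) holds, then Lemmas 5 and 6 give the normal form (3) on some open set.

Take a point $x$ in this set. The form $\Omega$ is nonzero on the hyperplane $(\Omega x+b)^\perp$. Indeed, its restriction has rank $d-2$ for even $d$, and rank $d-1$ for odd $d$. Choose $\xi,\eta$ in this hyperplane with $\xi^\top\Omega\eta=1$. Among the ratings
$$x+\varepsilon\xi,\qquad x+\varepsilon\eta,\qquad x-\varepsilon(\xi+\eta),$$
each has $\psi(f)=\varepsilon^2>0$ against the next, in cyclic order. This contradicts transitivity.

So (H) fails, and some loss with at most $d+1$ opponents has a trap. The trap survives rational approximation of the weights and frequencies. Multiplying the weights by a common denominator gives integer numbers of wins and losses. ∎

### C.4 Proof of Proposition 1

Let $\Phi=\sigma\circ\varphi$. Since $1-\Phi(s)=\Phi(-s)$, both $-\log\Phi$ and $-\log(1-\Phi)$ are convex. Each loss is a positive combination of these functions composed with the affine maps $F_d(\cdot,y_j)$. ∎

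### C.5 Proof of Proposition 2

*Part 1.* The system is benign, so Lemmas 1 to 4 apply. The Hessian of a one-opponent loss of weight one is
$$\sigma'(f)\,aa^\top+(\sigma(f)-p)\,\nabla_x^2f.$$
It is positive semidefinite for values of $p$ on both sides of $\sigma(f)$. So $\nabla_x^2f$ lies between two multiples of $aa^\top$, and is therefore itself a multiple of $aa^\top$. The direction of $a(x,y)$ thus does not depend on $x$. The given chart is straight, and Lemmas 6 and 7 give the claim.

*Part 2.* Write $m(s)=s+\delta s^5$. All implied constants below are absolute, and $\delta$ is small. Fix two ratings $x_i=(u_i,v_i)$, for $i=0,1$, and put $\tau=u_1-u_0$. For an opponent $y=(u',v')$, let $s=u_0-u'\in I=[-\frac12,\frac12]$. Then
$$\Delta_y:=f(x_1,y)-f(x_0,y)=v'G(s),\qquad G(s)=v_1m(s+\tau)-v_0m(s).$$

Let $s_*$ minimize $|G|$ on $I$. If $|v_1-v_0|\ge|\tau|$, then $G$ is monotone with $|G'|\ge|\tau|/2$. Otherwise $|G|\ge|\tau|/3$ on $I$. In both cases,
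$$|G(s)|\ge|\tau|\,|s-s_*|/3.\tag{4}$$

Taylor's formula gives $G=(v_1-v_0)m+v_1\tau m'+R$, where $\|R\|_{C^2(I)}=O(\delta\tau^2)$. The Wronskian of $m$ and $m'$ is $-1+O(\delta)$. So some combination of $m$ and $m'$, with coefficients $O(\delta\tau^2)$, matches $R$ and $R'$ at $s_*$. The remaining error is $O(\delta\tau^2(s-s_*)^2)$, which is $O(\delta G^2)$ by (4).

As $\eta$ ranges over $\mathbb R^2$, the function $y\mapsto a(x_0,y)\eta$ ranges over $v'\cdot\operatorname{span}\{m(s),m'(s)\}$. We have therefore found $\eta$ such that
$$|\Delta_y-a(x_0,y)\eta|\le C\delta\,\Delta_y^2\qquad\text{for all }y.$$
Since $|f|<3$, the cross entropy has second derivative at least $2\kappa:=\sigma'(3)$ as a function of the log-odds. For every loss $L$, it follows that
$$L(x_1)-L(x_0)\ge dL(x_0)\eta+(\kappa-C\delta)\sum_jn_j\Delta_{y_j}^2.$$
For $\delta<\kappa/C$, every stationary point is a global minimizer. So the system is benign.

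Finally, suppose that $\psi(f)$ is a disc game in other analytic coordinates on some open set. On a smaller open set both $f$ and $\psi(f)$ are submersions, so $\psi$ is analytic with $\psi'(0)\ne0$. Replacing a player by a nearby tied player multiplies $f$ by a constant $\lambda\ne1$, and multiplies the disc game by a constant $\tilde\lambda$. Hence $\psi(\lambda c)=\tilde\lambda\psi(c)$ near $0$. Comparing Taylor coefficients shows that $\psi$ is linear. The kernel $m(u-u')$ would then have rank two, whereas it has rank six. ∎
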